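# Sharp Limits on Combining Linear and Spectral Estimators for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^d$ is observed through a generalized linear model with $n$ Gaussian sensing vectors, where $n/d\to\delta$. Mondelli, Thrampoulidis and Venkataramanan found the best way to combine one given linear estimator with one given spectral estimator. We determine what can be reached by combining any number of them, with all preprocessing functions free. Spectral estimators alone gain nothing from being combined. Together with a linear estimator they can gain, and we compute the exact limit. This limit obeys a sharp bound in terms of the two individual optima. For a Gaussian prior, if no single estimator has correlation above $\rho$ with the signal, then no combination has correlation above $\sqrt2\rho/\sqrt{1+\rho^4}$. The error, in contrast, can fall by an unbounded factor. For ReLU measurements and large $\delta$, the best combination using $k$ eigenvectors has an error $4k$ times smaller than that of the individually optimal pair. As $k$ grows, the factor saturates at $(4/\pi)\log\delta$.

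## 1 Introduction

A generalized linear model (GLM) relates a signal $x\in\mathbb R^d$ to independent measurements
$$y_i\sim p(\,\cdot\mid\langle x,a_i\rangle),\qquad i=1,\dots,n,$$
where the sensing vectors $a_i$ and the channel $p$ are known. Two simple estimators of $x$ are in common use. The *linear estimator* is $\sum_i L(y_i)a_i$. The *spectral estimator* is the principal eigenvector of $\sum_i T(y_i)a_ia_i^{\mathsf T}$. The preprocessing functions $L$ and $T$ are chosen by the user.

For Gaussian sensing vectors and $n/d\to\delta$, the spectral estimator was analyzed in [LL20, MM19], and the best $T$ was found in [LAL19]. Mondelli, Thrampoulidis and Venkataramanan [MTV22] obtained the joint law of one linear and one spectral estimator, and from it their Bayes-optimal combination. In their examples the correlation with $x$ improves by up to about 30%. They left open the joint choice of $(L,T)$, and asked whether the two individually optimal functions are also jointly optimal [MTV22, Appendix C.4].

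Later work extends the combination to mixed GLMs [ZMV22]. The spectral analysis has been extended to correlated and orthogonally invariant designs [ZJVM23, ZJVM26] and to multi-index models [KZM25, KMP26]. As far as we know, these works all take their eigenvectors from a single matrix. Since every $T$ gives a different matrix, the following question remains.

> *How much can be gained by combining linear and spectral estimators, if both their number and their preprocessing are free?*

We show that the best combination containing $k$ spectral estimators is equivalent to a scalar Gaussian channel. Its signal-to-noise ratio (SNR) $\gamma_k$ does not depend on the prior (Theorem 2). Let $\gamma_L$ and $\gamma_s$ be the SNRs of the best single linear and spectral estimators. Our main bound (Theorem 3) is that, for every channel, every $\delta$ and every $k$,
$$\gamma_k\le\gamma_L+\gamma_s\Big(\gamma_L+\tfrac12+\sqrt{\tfrac14+\gamma_L(1+\gamma_s)}\Big).\tag{1.1}$$
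The bound is sharp at every pair of positive values $(\gamma_L,\gamma_s)$. For a Gaussian prior, it shows that the supremum of the gain in correlation over the best single estimator is $\sqrt2-1\approx41\%$. We also compute $\gamma_\infty=\sup_k\gamma_k$ in closed form for finite alphabets, and general channels follow by quantization (Theorem 4).

The gain in *error* has no such ceiling. Consider $y_i=\max(\langle x,a_i\rangle,0)$, a motivating example of [MTV22]. Theorem 5 gives the following values as $\delta\to\infty$. For a Gaussian prior, the error is $1/(1+\mathrm{SNR})$.

| Estimators used | Best SNR |
|---|---|
| Linear only | $(\frac12+\frac1\pi)\delta$ |
| Any number of spectral, no linear | $\sim\frac\pi8\delta^2$ |
| The individually optimal pair | $\sim\frac\pi8\delta^2$ |
| Linear and $k$ spectral, $k$ fixed | $\sim\frac\pi2k\delta^2$ |
| No restriction on the number | $\sim\frac12\delta^2\log\delta$ |

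The case $k=1$ answers the question of [MTV22] in the negative, by a factor of four.

These are limits on a class of estimators. Algorithms that return to the data, such as approximate message passing (AMP) with spectral initialization [MV21], can do better. The known lower bounds for first order methods [CMW20, MW22] describe that larger class, and do not give the limits above.

Section 2 fixes the setting, Section 3 contains the general results, and Section 4 treats the ReLU channel. The joint law on which the results rest is proved in Section 5. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Generalized Linear Model

We assume that $\|x\|_2^2=d$, and that the empirical distribution of $x$ converges in the Wasserstein distance $W_2$ to the law of a random variable $X$. The matrix $A$ has independent rows $a_i\sim\mathsf N(0,I_d/d)$, and $g=Ax$. The channel is arbitrary. The limit $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$ is always taken first, and it holds in probability.

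### 2.2 Notation and Definitions

Let $G\sim\mathsf N(0,1)$ and $Y\sim p(\cdot\mid G)$. Define the following functions of $y$:
$$m=\mathbb E\{G\mid Y=y\},\qquad S=\mathbb E\{G^2\mid Y=y\},\qquad V=S-m^2,\qquad e=S-1.$$
Note that $S(Y)>0$ almost surely and that $\mathbb E\,e(Y)=0$. Let $\mathcal H$ be the space of square-integrable functions of $Y$, with
$$(f,f')=\delta\,\mathbb E\{f(Y)f'(Y)\},\qquad\|f\|^2=(f,f).$$
Euclidean products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. We write $\mathrm{mmse}(\gamma)$ for the minimum mean squared error in estimating $X$ from $\sqrt\gamma X+\mathsf N(0,1)$.

### 2.3 Linear Estimator

For $L\in\mathcal H$, let $x^L=A^{\mathsf T}L(y)$. Its SNR is $(L,m)^2/\|L\|^2$ [MTV22, Lemma 2.1]. This is largest for $L=m$, where it equals
$$\gamma_L=\|m\|^2.$$

### 2.4 Spectral Estimator

Let $D=A^{\mathsf T}\mathrm{diag}(T(y))A$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\hat x^s$ be a unit principal eigenvector with $\langle\hat x^s,x\rangle\ge0$, chosen uniformly if there are several.

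We always impose assumptions (A1)–(A3) of [MTV22]. They require that $T=T(Y)$ is bounded and not almost surely zero, and that $\mathbb E\{T/(\lambda-T)^2\}$ and $\mathbb E\{TG^2/(\lambda-T)\}$ tend to $+\infty$ as $\lambda$ decreases to $\tau=\operatorname{ess\,sup}T$. These conditions force $\tau>0$. They hold for every bounded $T$ with $\tau>0$ and $\mathbb P(T=\tau)>0$. The function
$$\Psi(\lambda)=\lambda\Big(1+\delta\,\mathbb E\frac{T}{\lambda-T}\Big)$$
is strictly convex on $(\tau,\infty)$ and has a minimizer $\bar\lambda$ there.

**Lemma 2.1** ([LL20], [MM19, Lemma 2]; see [MTV22, Lemma 2.2]). *We have $\lambda_2\to\Psi(\bar\lambda)$, and one of the following holds.*

1. *(Supercritical case.) There is a unique $\lambda^*>\bar\lambda$ with $\delta\,\mathbb E\{T(G^2-1)/(\lambda^*-T)\}=1$. Then $\lambda_1\to\Psi(\lambda^*)$, and $\langle\hat x^s,x\rangle^2/d$ has a positive limit.*
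2. *(Subcritical case.) There is no such $\lambda^*$. Then $\lambda_1\to\Psi(\bar\lambda)$ and $\langle\hat x^s,x\rangle^2/d\to0$.*

As in [MTV22, Section 5.3], we describe a supercritical $T$ by the function $Z=T/(\lambda^*-T)$, which we call its *profile*. Let $\mathcal Z$ be the set of all profiles. Every profile is bounded and, since $\Psi'(\lambda^*)=1-\|Z\|^2$, satisfies
$$(Z,e)=1,\qquad\|Z\|<1,\qquad\operatorname{ess\,inf}Z>-1,\qquad\operatorname{ess\,sup}Z>0.\tag{2.1}$$
Conversely, a bounded $Z$ satisfying (2.1) belongs to $\mathcal Z$ if it equals its essential supremum with positive probability. To see this, take $T=Z/(1+Z)$ and $\lambda^*=1$.

If $\|e\|\le1$, then $\mathcal Z$ is empty and we set $\gamma_s=0$. Otherwise, define $\gamma_s\in(0,\infty)$, $\beta$ and $Z_*$ by
$$\delta\,\mathbb E\frac{(S-1)^2}{1+\gamma_sS}=1,\qquad\beta=\frac1{\gamma_s},\qquad Z_*=\frac{\beta e}{S+\beta}.\tag{2.2}$$
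The function $Z_*$ corresponds to the optimal choice $T=1-1/S$ of [LAL19]. We have $(Z_*,e)=1$ and $\beta(1-\|Z_*\|^2)=(Z_*,SZ_*)>0$.

Moreover, $Z_*$ is a uniform limit of profiles. For $b$ slightly above $\beta$, round $be/(S+b)$ towards zero on a fine grid. The result has finitely many values, all above $-1$, and its inner product with $e$ exceeds $1$. Dividing by this inner product gives a profile close to $Z_*$.

## 3 Main Results

### 3.1 Joint Distribution of Many Estimators

For $Z,Z'\in\mathcal Z$, let
$$C(Z,Z')=\frac{(Z,SZ')}{1-(Z,Z')}.$$
We rescale the spectral estimator with profile $Z$ as $x^Z=\sqrt{d(1+C(Z,Z))}\,\hat x^s$.

**Theorem 1** (Joint distribution). *Fix $L_1,\dots,L_l\in\mathcal H$ and $Z_1,\dots,Z_k\in\mathcal Z$. The joint empirical distribution of $x$, $(x^{L_i})_{i\le l}$ and $(x^{Z_j})_{j\le k}$ is at $W_2$ distance $o_P(1)$ from the law of*
$$\big(X,\ ((L_i,m)X+W^{L_i})_{i\le l},\ (X+W^{Z_j})_{j\le k}\big).$$
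*Here the variables $W$ are centered, jointly Gaussian and independent of $X$, with*
$$\mathbb E\,W^LW^{L'}=(L,L'),\qquad\mathbb E\,W^LW^Z=(Lm,Z),\qquad\mathbb E\,W^ZW^{Z'}=C(Z,Z').\tag{3.1}$$
*Finitely many subcritical estimators $\sqrt d\,\hat x^s$ may be appended. They correspond to a centered Gaussian vector independent of all the other variables, whose covariance is the Gram matrix of these eigenvectors.*

The proof is in Section 5. For one linear and one supercritical estimator, this is the law found in [MTV22, Theorem 1]. The covariance between different eigenvectors has the following structure.

**Lemma 3.1.** *Suppose that $\gamma_s>0$. For $Z,Z'\in\mathcal Z$,*
$$C(Z,Z')=\beta+\frac{\big(Z-Z_*,(S+\beta)(Z'-Z_*)\big)}{1-(Z,Z')}.\tag{3.2}$$
*In particular, $C-\beta$ is a positive semidefinite kernel.*

*Proof.* We have $(Z,(S+\beta)Z_*)=\beta$ whenever $(Z,e)=1$. The numerator in (3.2) therefore equals $(Z,SZ')-\beta(1-(Z,Z'))$, which proves the identity. For the last claim, expand $1/(1-(Z,Z'))$ in a geometric series and use the Schur product theorem. ∎

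**Remark 3.1** (Spectral estimators alone). By the lemma, $\mathrm{Var}(\sum_j\theta_jW^{Z_j})\ge\beta(\sum_j\theta_j)^2$. Thus no combination of spectral estimators has SNR above $\gamma_s$, and a single profile close to $Z_*$ approaches this value. In effect, every spectral estimator is the optimal one plus independent noise. This is an analogue of the classical orthogonality property of efficient estimators [Hau78].

### 3.2 Optimal Combination

A *$k$-combination* applies a fixed Lipschitz function, entry by entry, to finitely many linear estimators $x^L$ and at most $k$ spectral estimators $\sqrt d\,\hat x^s$. The latter may be supercritical or subcritical.

For $\theta\in\mathbb R^k$ and $Z_1,\dots,Z_k\in\mathcal Z$, put
$$M=\sum_j\theta_jZ_j,\qquad Q=\sum_{i,j}\theta_i\theta_j\,(Z_i,Z_j)\,C(Z_i,Z_j).$$
Lemma 3.1 and the Schur product theorem give
$$Q\ge\beta\|M\|^2.\tag{3.3}$$
Define
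$$\gamma_k=\gamma_L+\sup_{\theta,Z_1,\dots,Z_k}\frac{(M,V-1)^2}{(M,VM)+Q},\qquad\gamma_\infty=\sup_k\gamma_k,\tag{3.4}$$
where $0/0$ and an empty supremum are read as $0$.

**Theorem 2** (Optimal combination). *Every $k$-combination $\hat x$ satisfies*
$$\tfrac1d\|\hat x-x\|_2^2\ge\mathrm{mmse}(\gamma_k)-o_P(1).$$
*For every $\epsilon>0$, some $k$-combination with a single linear estimator has limiting error at most $\mathrm{mmse}(\gamma_k)+\epsilon$.*

*Proof.* By Theorem 1, the error equals, up to $o_P(1)$, that of a scalar estimator of $X$. This estimator sees a vector $\mu X+W$ with Gaussian $W$, and possibly some independent noise. A sufficient statistic for $X$ is the linear combination of the entries of $\mu X+W$ with the largest SNR. The conditional mean of $X$ can be approximated in mean square by Lipschitz functions, and $\mathrm{mmse}$ is continuous and non-increasing. It thus suffices to show that the supremum of the SNR over linear combinations is $\gamma_k$.

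A linear combination of linear estimators is a linear estimator, so consider $x^L+\sum_j\theta_jx^{Z_j}$. Put $b=L+Mm$, which ranges over $\mathcal H$ as $L$ does. We use $\sum_j\theta_j=(M,e)$, the identity $S=V+m^2$, and the identity $C(Z,Z')=(Z,SZ')+(Z,Z')C(Z,Z')$. Then (3.1) gives
$$\text{signal coefficient}=(b,m)+(M,V-1),\qquad\text{noise variance}=\|b\|^2+(M,VM)+Q.\tag{3.5}$$
By Cauchy–Schwarz, the supremum of the SNR over $b$ is $\|m\|^2$ plus the ratio in (3.4). ∎

When $(M,V-1)\ne0$, the best linear preprocessing is $L=(\kappa-M)m$, with $\kappa=((M,VM)+Q)/(M,V-1)$. The term $-Mm$ cancels part of the noise in the eigenvectors.

**Remark 3.2** (Signs). If $m\ne0$, the signs of the eigenvectors can be found from the data. Indeed, for $L=m$ we have $\langle x^L,x^Z\rangle/d\to(m,(1+Z)m)>0$.

### 3.3 A Sharp Bound on the Gain

For $u,v\ge0$, let
$$N(u,v)=u+\tfrac12+\sqrt{\tfrac14+u(1+v)},\qquad\Gamma(u,v)=u+vN(u,v).$$

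**Theorem 3** (Largest possible gain).

1. *For every channel and every $\delta$, we have $\gamma_\infty\le\Gamma(\gamma_L,\gamma_s)$.*
2. *For all $u,v>0$, there is a sequence of binary channels and sampling ratios along which $\gamma_L\to u$, $\gamma_s\to v$ and $\gamma_1\to\Gamma(u,v)$.*

*Proof.* Write $N=N(u,v)$ and $t=u/N\in[0,1)$. The definition of $N$ gives $(N-u)^2=N+uv$, that is,
$$N(1-t)^2=1+vt.\tag{3.6}$$

*Part 1.* If $\gamma_s=0$, then $\gamma_\infty=\gamma_L$. Otherwise, take $(u,v)=(\gamma_L,\gamma_s)$ and let $f(s)=(s-1)^2/(1+vs)$. This function is convex on $[0,\infty)$. By (3.6) and (2.2), it satisfies
$$f(0)=1,\qquad f(t)=1/N,\qquad\delta\,\mathbb Ef(S)=1.$$
By (3.3), (3.4) and Cauchy–Schwarz,
$$\gamma_\infty\le u+\delta\,\mathbb E\frac{(V-1)^2}{V+\beta}=u+v\,\delta\,\mathbb Ef(V).$$
It remains to show that $\delta\,\mathbb Ef(V)\le N$.

Let $\alpha=-f'(t)>0$ and $\omega(s)=f(s)+\alpha s$. The function $\omega$ is convex and minimal at $t$, so $0<\omega(t)\le\omega(0)=1$. We claim that
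$$\omega(t)f(V)+\alpha V\le\omega(S)\qquad\text{whenever }0\le V\le S.\tag{3.7}$$
If $V\ge t$, the left side is at most $\omega(V)$, and $\omega(V)\le\omega(S)$. On $[0,t]$, the left side is a convex function of $V$ that is at most $\omega(t)$ at both endpoints. It is therefore at most $\omega(t)\le\omega(S)$ there. This proves (3.7).

Take expectations in (3.7) and use $\delta\,\mathbb E(S-V)=u$. We obtain
$$\omega(t)\,\delta\,\mathbb Ef(V)\le1+\alpha u=N\big(f(t)+\alpha t\big)=N\omega(t),$$
as required.

*Part 2.* Let $Y=\mathbf 1\{|G-\sqrt t|\le\epsilon\}$, $p=\mathbb P(Y=1)$ and $\delta=N/p$, and let $\epsilon\to0$. At $y=1$ we have $(m,S,V)\to(\sqrt t,t,0)$. At $y=0$, the quantities $m$, $S-1$ and $V-1$ are $O(p)$, and $\delta p^2\to0$. Hence $\gamma_L\to Nt=u$. By (2.2) and (3.6), also $\gamma_s\to v$.

Since the alphabet is finite, $Z_*\in\mathcal Z$. Furthermore, $Z_*(0)=O(p)$ and $Z_*(1)$ has a nonzero limit. Using $C(Z_*,Z_*)=\beta$, we get
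$$\gamma_1\ge\gamma_L+\frac{(Z_*,V-1)^2}{(Z_*,(V+\beta)Z_*)}\longrightarrow u+vN.$$
Part 1 gives the matching upper bound. ∎

For $X\sim\mathsf N(0,1)$, an SNR of $\gamma$ corresponds to the normalized correlation $\sqrt{\gamma/(1+\gamma)}$. The function $\Gamma$ is increasing in both arguments, and $\Gamma(\gamma,\gamma)=2\gamma(1+\gamma)$. This gives the following.

**Corollary 3.2** (Gaussian prior). *Let $\rho$ be the supremum of the limiting correlations of single linear or spectral estimators, and let $\rho_\infty=\sqrt{\gamma_\infty/(1+\gamma_\infty)}$ be the optimal correlation of combinations. Then*
$$\rho_\infty^2\le\frac{2\rho^2}{1+\rho^4},$$
*and this is sharp for every $\rho\in(0,1)$. The supremum of $\rho_\infty/\rho$ over all channels and sampling ratios is $\sqrt2$.*

### 3.4 The Limit in Closed Form

Suppose that $Y$ takes finitely many values. We identify $S$ and $m$ with multiplication operators on $\mathcal H$, and write $f\otimes f$ for the operator $h\mapsto(f,h)f$. When $\gamma_s>0$, define
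$$J=e\otimes e-I,\qquad E_t=\exp(tJ^{-1}S)\,J^{-1},\qquad r=\frac{(1+\beta)\,m}{S+\beta},$$
$$\mathcal K=\gamma_s\,Z_*\otimes Z_*+\int_0^\infty\left[\frac{E_te\otimes E_te}{(e,E_te)^2}-\frac{E_t}{(e,E_te)}\right]dt.$$

**Theorem 4** (Unrestricted combinations). *For a finite alphabet with $\gamma_s>0$, the operator $I-m\mathcal Km$ is positive definite and*
$$\gamma_\infty=\gamma_s+\big(r,(I-m\mathcal Km)^{-1}r\big).$$
*For a general channel, $\gamma_\infty$ is the supremum of its values over the finite quantizations of $Y$.*

The proof is in Appendix A.

## 4 A Special Case: ReLU Measurements

In this section $Y=\max(G,0)$. Let $\gamma_{\rm ind}$ be the SNR of the best combination of the individually optimal estimators $L=m$ and $Z=Z_*$. It is understood as a limit along profiles converging uniformly to $Z_*$.

**Theorem 5** (The value of additional eigenvectors). *As $\delta\to\infty$,*
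$$\gamma_s\sim\gamma_{\rm ind}\sim\frac\pi8\delta^2,\qquad\gamma_k\sim\frac\pi2k\delta^2\ \text{ for each fixed }k\ge1,\qquad\gamma_\infty\sim\frac12\delta^2\log\delta.$$
*Uniformly in $k\ge1$, the SNR $\gamma_k$ is of order $\delta^2\min(k,\log\delta)$.*

The proof is in Appendix B. Its construction uses eigenvectors built from the measurements of size about $\sigma$, where $1/\delta\ll\sigma\ll1$. Such an eigenvector has noise variance of order $\sigma/\delta$, far worse than the optimum. A linear estimator cancels most of this noise, and the remainder has variance of order $\delta^{-2}$ at every scale $\sigma$. The remainders at well-separated scales are nearly independent, so they can be averaged. The number of available scales is of order $\log\delta$.

For $\delta>2$, the positive measurements determine $x$ through a linear system. By Theorem 3, combinations never reach infinite SNR, at any $\delta$.

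The next example shows that Corollary 3.2 must be stated in terms of the *best* single estimators.

**Proposition 4.1.** *Let the prior be Gaussian and let $\epsilon>0$. For all large $\delta$, there are Lipschitz $L$ and $T$ with the following limiting correlations with $x$: zero for the linear estimator, at most $\epsilon$ for the spectral estimator, and at least $1-\epsilon$ for a linear combination of the two.*

*Proof.* Fix a large $K$. Choose a linear combination $h$ of three trapezoidal bumps with disjoint supports in $[K,K+1]$ such that
$$\mathbb E\,h(Y)=\mathbb E\,h(Y)Y^2=0,\qquad\mathbb E\,h(Y)^2=1.$$
Let $h_0$ be a trapezoidal bump on $[2,3]$ with $\mathbb E\,h_0(Y)(Y^2-1)=1$. Set
$$Z=K^{-3/4}\delta^{-1/2}h+\delta^{-1}h_0,\qquad L(y)=(\kappa-Z(y))\,y,\qquad\kappa=\tfrac2\delta\,\mathbb E\,h_0(Y)Y^2.$$
Then $(L,m)=0$, and $Z\in\mathcal Z$ for large $\delta$. Letting $\delta\to\infty$ and then $K\to\infty$, we have $\|Z\|^2\sim K^{-3/2}$ and $C(Z,Z)\sim K^{1/2}$. Hence the correlation of $x^Z$ with $x$ tends to zero.

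The sum $x^L+x^Z$ has signal coefficient $1$. Since $V=0$ on the support of $Z$, its noise variance is $\kappa^2\delta/2+\|Z\|^2C(Z,Z)$ by (3.5). In the same limit, this is asymptotic to $1/K$. ∎

**Remark 4.1** (Uninformative linear estimators). Remark 3.3 of [MTV22] states that a linear estimator uncorrelated with the signal can be discarded. Proposition 4.1 shows that this is not so, because its noise may be correlated with that of the eigenvector. The theorems of [MTV22] exclude this case and are unaffected.

## 5 Proof of Theorem 1

### 5.1 Proof Sketch

By rotational invariance, it is enough to find the inner products between the estimators. The proof in [MTV22] uses AMP. We instead express each supercritical eigenvector through a resolvent, using the block decomposition of [LL20], and then evaluate products of two resolvents. Such products are a standard way to compute eigenvector overlaps; see [BBP18]. A subcritical eigenvector lies near a spectral subspace of small dimension, and a sign symmetry shows that this subspace is nearly orthogonal to the informative estimators.

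### 5.2 Products of Two Resolvents

Let $B$ be the restriction of $A$ to $x^\perp$. It is an $n\times(d-1)$ matrix with independent $\mathsf N(0,1/d)$ entries and rows $b_i$, and it is independent of $(g,y)$. With high probability its operator norm is bounded by a constant. For bounded $T$, write $T_i=T(y_i)$ and
$$H=\sum_iT_ib_ib_i^{\mathsf T},\qquad R(z)=(z-H)^{-1}.$$
Multiplying the rows of $B$ by independent random signs preserves the law of $(B,g,y)$ and leaves every such $H$ unchanged.

We use the Marchenko–Pastur theorem in the form of [SB95]. The spectral distribution of $H$ converges to a deterministic law $\nu$. For $\operatorname{Im}z>0$,
$$\tfrac1d\operatorname{tr}R(z)\to\int\frac{\nu(ds)}{z-s}=\frac1{\lambda(z)},$$
where $\lambda(z)$ is the unique solution of $\Psi(\lambda)=z$ with $\operatorname{Im}\lambda>0$.

Suppose that $T$ satisfies (A1)–(A3) and that $\lambda_0>\bar\lambda$. Then $\Psi'(\lambda_0)>0$, so the local inverse of $\Psi$ at $\lambda_0$ preserves the upper half-plane. By uniqueness,
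$$\lambda(\Psi(\lambda_0)+i\eta)\to\lambda_0\qquad\text{as }\eta\downarrow0.\tag{5.1}$$

**Lemma 5.1.** *Let $T,T'$ be bounded, and let $z,z'$ have positive imaginary parts. Let $R,R'$ and $\lambda,\lambda'$ be the corresponding resolvents and solutions, and put $Z=T/(\lambda-T)$ and $Z'=T'/(\lambda'-T')$. Let $f,f'$ be square-integrable functions of $(G,Y)$, evaluated at the $n$ samples. Then*
$$\frac1df^{\mathsf T}BRR'B^{\mathsf T}f'\to\frac{\delta}{1-\delta\,\mathbb EZZ'}\ \mathbb E\frac{ff'}{(\lambda-T)(\lambda'-T')}.$$

*Proof.* Taking imaginary parts in $\Psi(\lambda)=z$ gives $\operatorname{Im}z=(1-\delta\,\mathbb E|Z|^2)\operatorname{Im}\lambda$. Hence $\delta\,\mathbb E|Z|^2<1$. The same holds for $Z'$, so the denominator is nonzero.

Let $P=BRR'B^{\mathsf T}$. Changing the signs of the rows multiplies $P_{ij}$ by the product of the $i$-th and $j$-th signs. Averaged over these signs, the squared modulus of $\sum_{i\ne j}f_iP_{ij}f_j'$ is at most
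$$2\sum_{i,j}f_i^2f_j'^2|P_{ij}|^2\le2\max_if_i^2\,\|P\|_{\rm op}^2\|f'\|_2^2=o_P(n^2).$$
Thus only the diagonal of $P$ contributes.

Let $R_i,R_i'$ be the resolvents with row $i$ removed. The Sherman–Morrison formula gives
$$P_{ii}=\frac{b_i^{\mathsf T}R_iR_i'b_i}{(1-T_ib_i^{\mathsf T}R_ib_i)(1-T_i'b_i^{\mathsf T}R_i'b_i)}.$$
The matrices $R_i,R_i'$ are independent of $b_i$, have bounded norm, and differ from $R,R'$ by rank one. By Gaussian concentration and a union bound, each quadratic form can be replaced by a normalized trace, uniformly in $i$. Also, $|\lambda-T_i|\ge\operatorname{Im}\lambda$, and likewise for $\lambda'$. With $\xi=\lambda\lambda'\operatorname{tr}(RR')/d$, we obtain
$$P_{ii}=\frac{\xi}{(\lambda-T_i)(\lambda'-T_i')}+o_P(1)\qquad\text{uniformly in }i.\tag{5.2}$$

Now take the normalized trace of $zRR'-R'=HRR'$. The right side gives $\frac1d\sum_iT_iP_{ii}$. Using (5.2) and $z=\lambda(1+\delta\,\mathbb EZ)$, and multiplying by $\lambda'$, we find
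$$\xi(1+\delta\,\mathbb EZ)-1=\xi\,\delta\,\mathbb E\{Z(1+Z')\}+o_P(1).$$
Hence $\xi\to1/(1-\delta\,\mathbb EZZ')$. The lemma follows from (5.2) and the law of large numbers. ∎

### 5.3 Linear and Supercritical Estimators

We have $x^L=d^{-1}\langle g,L(y)\rangle\,x+B^{\mathsf T}L(y)$, and the coefficient of $x$ converges to $(L,m)$.

Let $T$ be supercritical, and put $\ell=\Psi(\lambda^*)$. Every unit vector $v\perp x$ satisfies
$$v^{\mathsf T}Dv\le\lambda_1-(\lambda_1-\lambda_2)\langle\hat x^s,x\rangle^2/d.$$
By Lemma 2.1, with high probability the spectrum of $H$ lies below $\ell-c$, for a constant $c>0$. Rescale the eigenvector as $x+w$ with $w\perp x$. Projecting the eigenvalue equation onto $x^\perp$ gives
$$w=R(\lambda_1)B^{\mathsf T}f,\qquad f=T(Y)G.$$

We have $\|R(\lambda_1)-R(\ell+i\eta)\|_{\rm op}=O(\eta)+o_P(1)$. Apply Lemma 5.1 and let $\eta\downarrow0$ using (5.1). For two supercritical estimators, this gives
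$$\frac1d\langle w,w'\rangle\to\frac{\delta\,\mathbb E\{ZZ'G^2\}}{1-(Z,Z')}=C(Z,Z').$$
In particular, $\|x^Z-x-w\|_2=o_P(\sqrt d)$.

Next take $T'=0$ in Lemma 5.1, so that $R'=I/z'$ and $\lambda'=z'$. We get $\frac1d\langle w,B^{\mathsf T}L(y)\rangle\to(Lm,Z)$. Taking $T=T'=0$ gives the first covariance in (3.1).

### 5.4 Subcritical Estimators

Let $T$ be subcritical, and put $\ell=\Psi(\bar\lambda)$. By Lemma 2.1 and interlacing, $\nu$ is supported in $(-\infty,\ell]$. By (5.1), for every $\lambda_0>\bar\lambda$,
$$\int\frac{\nu(ds)}{\Psi(\lambda_0)-s}=\frac1{\lambda_0}.$$
The right side stays bounded as $\lambda_0\downarrow\bar\lambda$, so $\nu$ has no atom at $\ell$. Let $\Pi$ be the spectral projector of $H$ for $[\ell-\eta,\ell+\eta]$. It follows that $\operatorname{rank}(\Pi)/d$ tends to zero as $n\to\infty$ and then $\eta\to0$.

Let $v$ be the component of $\hat x^s$ in $x^\perp$. Since $\langle\hat x^s,x\rangle=o_P(\sqrt d)$, the eigenvalue equation gives $\|(\ell-H)v\|_2\to0$. Hence $\|v-\Pi v\|_2\to0$ for each $\eta>0$.

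By Section 5.3, the component in $x^\perp$ of a linear or supercritical estimator equals $FB^{\mathsf T}f+o_P(\sqrt d)$. Here $F$ is the identity or a resolvent at a deterministic point. It is unchanged by row signs and has bounded norm with high probability. For any $K$, the average of $\|\Pi FB^{\mathsf T}f\|_2^2$ over the signs is
$$\sum_if_i^2\|\Pi Fb_i\|_2^2\le\|F\|_{\rm op}^2\|B\|_{\rm op}^2\Big(K^2\operatorname{rank}\Pi+\sum_if_i^2\,\mathbf 1\{|f_i|>K\}\Big).$$
Divide by $d$, and let $n\to\infty$, $\eta\to0$ and $K\to\infty$ in this order. We conclude that $\langle v,FB^{\mathsf T}f\rangle=o_P(\sqrt d)$.

### 5.5 From Inner Products to the Empirical Distribution

Collect all the estimators as the columns of $x\mu_n^{\mathsf T}+U$, where $U^{\mathsf T}x=0$, and let $\Sigma_n=U^{\mathsf T}U/d$. The law of this matrix is invariant under the rotations that fix $x$. It can therefore be realized with $U=\sqrt d\,O\Sigma_n^{1/2}$, where $O$ is a uniform orthonormal frame in $x^\perp$.

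The matrix $\sqrt d\,O$ can be coupled with a standard Gaussian matrix so that their Frobenius distance is $o_P(\sqrt d)$. Hence the empirical distribution of the rows is $W_2$-close to the law of $(X,\mu_nX+\mathsf N(0,\Sigma_n))$. Sections 5.3 and 5.4 give the limit of $\mu_n$, and the limit of every block of $\Sigma_n$ except the Gram matrix of the subcritical eigenvectors. This proves the theorem. ∎

## Appendix A: Proof of Theorem 4

For a finite alphabet, $\mathcal Z$ is the set defined by (2.1). It contains a neighborhood of $Z_*$ in the hyperplane $(Z,e)=1$. By (3.2), the variables $U_Z=W^Z-W^{Z_*}$ are independent of $W^{Z_*}$, which has variance $\beta$. We compute the projection of $W^L$ on their closed span $\mathcal U$. The computation uses the monomial expansion of the Drury–Arveson kernel $1/(1-\eta\cdot\eta')$ [Arv98].

**Coordinates.** The operator $S$ is positive definite. The operator $J$ has one positive eigenvalue, and all its other eigenvalues are negative. Choose a basis $\phi_0,\phi_1,\dots$ that is orthogonal for both forms, with $(\phi_0,J\phi_0)=1$ and $(\phi_j,J\phi_j)=-1$ for $j\ge1$.

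Since $SZ_*=\beta JZ_*$, the vector $\phi_0$ is proportional to $Z_*$, and $(\phi_0,S\phi_0)=\beta$. For $j\ge1$, put $s_j=(\phi_j,S\phi_j)+\beta>0$. Then
$$E_t=\exp(\beta t)\Big[\phi_0\otimes\phi_0-\sum_{j\ge1}\exp(-ts_j)\,\phi_j\otimes\phi_j\Big].\tag{A.1}$$

On $\mathcal Z$ we have $(Z,JZ')=1-(Z,Z')$. Every profile is therefore a multiple of $\phi_0+\sum_j\eta_j\phi_j$ for some $\eta$ with $\|\eta\|_2<1$, and all small $\eta$ occur. Define $p_\alpha>0$, for nonzero multi-indices $\alpha$, by $-\log(1-\sum_jz_j)=\sum_\alpha p_\alpha z^\alpha$. Then
$$\mathbb E\,U_ZU_{Z'}=C(Z,Z')-\beta=\frac{\sum_js_j\eta_j\eta_j'}{1-\eta\cdot\eta'}=\sum_\alpha p_\alpha(\alpha\cdot s)\,\eta^\alpha\eta'^\alpha.$$
Hence $U_Z=\sum_\alpha\eta^\alpha U_\alpha$, where the $U_\alpha$ are orthogonal with variances $p_\alpha(\alpha\cdot s)$. Each $U_\alpha$ is obtained by differentiating at $\eta=0$, so these variables form an orthogonal basis of $\mathcal U$.

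**The projection.** Let $f=Lm$, so that $\mathbb E\,W^LU_Z=(f,Z-Z_*)$. Adding a multiple of $e$ to $f$ changes neither this covariance nor the quadratic form of the integrand in $\mathcal K$. For this step we may thus assume that $(f,\phi_0)=0$. Put
$$u_j=\frac{(f,\phi_j)}{(e,\phi_0)},\qquad w_j=-\frac{(e,\phi_j)}{(e,\phi_0)}.$$
Since $(e,J^{-1}e)>0$, we have $\|w\|_2<1$. Writing $\partial_u$ for the derivative in $w$ in the direction $u$,
$$\mathbb E\,W^LU_Z=\frac{u\cdot\eta}{1-w\cdot\eta}=\sum_\alpha p_\alpha(\partial_uw^\alpha)\,\eta^\alpha.$$
Let $[u,w]_t=\sum_j\exp(-ts_j)u_jw_j$. The projection of $W^L$ on $\mathcal U$ has variance
$$\sum_\alpha\frac{p_\alpha(\partial_uw^\alpha)^2}{\alpha\cdot s}=\int_0^\infty\left(\frac{[u,u]_t}{1-[w,w]_t}+\frac{[u,w]_t^2}{(1-[w,w]_t)^2}\right)dt.$$
To obtain this equality, write $1/(\alpha\cdot s)=\int_0^\infty\exp(-t\,\alpha\cdot s)\,dt$. The sum over $\alpha$ is then the mixed derivative of $-\log(1-[w,w']_t)$ in $w$ and $w'$, in the direction $u$, at $w'=w$. The integral converges because all $s_j$ are positive. By (A.1), it is the quadratic form at $f$ of the integral in $\mathcal K$.

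**Conclusion.** The projection of $W^L$ on $W^{Z_*}$ is $\gamma_s(Lm,Z_*)W^{Z_*}$. After removing both projections, the residual variance of $W^L$ is $(L,(I-m\mathcal Km)L)$. By (3.3) and (3.5), it is at least $\inf_M(\|L+Mm\|^2+\beta\|M\|^2)$, which is positive for $L\ne0$.

A combination with $\sum_j\theta_j=\theta$ has signal coefficient $(L,m)+\theta$ and noise $W^L+\theta W^{Z_*}+U$. Here $U$ is an arbitrary element of the span of the $U_Z$. Put $\theta'=\theta+\gamma_s(Lm,Z_*)$ and note that $r=(1-\gamma_sZ_*)m$. Optimizing over $U$ gives
$$\gamma_\infty=\sup_{L,\theta'}\frac{((L,r)+\theta')^2}{(L,(I-m\mathcal Km)L)+\beta\theta'^2}.$$
The stated formula follows from Cauchy–Schwarz.

For a general channel, every estimator based on a quantization of $Y$ is available. Conversely, approximate $L$ in $\mathcal H$, and each $Z_j$ uniformly, by functions with finitely many values. After renormalizing so that $(Z_j,e)=1$, conditions (2.1) still hold and the SNR converges. ∎

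## Appendix B: Proof of Theorem 5

Let $c=\delta/\sqrt{2\pi}$ and $\chi=\mathbf 1\{y>0\}$. For $y>0$ we have $m=y$, $S=y^2$ and $V=0$. At $y=0$ we have $m^2=2/\pi$, $S=1$ and $V=1-2/\pi$. Thus $\gamma_L=(\frac12+\frac1\pi)\delta$ and $e=(y^2-1)\chi$.

### B.1 The Individually Optimal Pair

Equation (2.2) reads
$$c\int_0^\infty\frac{(y^2-1)^2\exp(-y^2/2)}{1+\gamma_sy^2}\,dy=1.$$
This forces $\gamma_s\to\infty$, and the left side is then asymptotic to $\pi c/(2\sqrt{\gamma_s})$. Hence $\gamma_s\sim\pi\delta^2/8$.

Let $\kappa=(Z_*,m^2)$. By (3.1),
$$\gamma_{\rm ind}=\gamma_L+\frac{(1-\kappa)^2}{\beta-\kappa^2/\gamma_L}.$$
Since $m^2\le S$, we have $|\kappa|\le\beta\delta\,\mathbb E|e|=O(1/\delta)$. Therefore $\gamma_{\rm ind}\sim\gamma_s$.

### B.2 Upper Bounds

We first show that, for $p\in\{\chi,e\}$ and all $s>0$,
$$\Big(p,\frac p{S+s^2}\Big)\le c\int_0^\infty\frac{dy}{y^2+s^2}=\frac{\pi c}{2s}.\tag{B.1}$$
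Since $1/(y^2+s^2)$ is decreasing, it suffices to check that $\int_0^up(y)^2\exp(-y^2/2)\,dy\le u$ for all $u>0$. This is clear for $\chi$.

For $p=e$, the integrand is at most $1$ on $[0,\sqrt3]$ and its total integral is $\sqrt{2\pi}$. This covers $u\le\sqrt3$ and $u\ge\sqrt{2\pi}$. The integrand is always below $4/3$, and its integral over $[0,1]$ is at most $8/15$. For the remaining $u$, the integral is therefore at most $u-\frac7{15}+\frac13(\sqrt{2\pi}-\sqrt3)<u$. This proves (B.1).

Separating the atom $y=0$ in (3.4) by Cauchy–Schwarz gives
$$\gamma_k\le\gamma_L+\frac{2\delta}{\pi(\pi-2)}+\sup\frac{(M,\chi)^2}Q\le2\delta+\sup\frac{(M,\chi)^2}Q.\tag{B.2}$$
Let $P(y,y')=\sum_j\theta_jZ_j(y)Z_j(y')$, and let $Y'$ be an independent copy of $Y$. Expand $C$ in a geometric series and keep only the first term. Using also the symmetry of $P$ and $(Z_j,e)=1$, we get
$$Q\ge\delta^2\,\mathbb E\Big\{P(Y,Y')^2\,\frac{S(Y)+S(Y')}2\Big\},\qquad(M,h)=\delta^2\,\mathbb E\{P(Y,Y')h(Y)e(Y')\}\tag{B.3}$$
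for every $h\in\mathcal H$.

**Finite $k$.** The kernel $P$ has rank at most $k$. Write $P=\sum_{j\le k}\nu_jf_j\otimes f_j$ with $f_j$ orthonormal in $\mathcal H$, and let $s_j^2=(f_j,Sf_j)$. Then (B.3) gives $Q\ge\sum_j\nu_j^2s_j^2$. For $p\in\{\chi,e\}$, Cauchy–Schwarz and (B.1) give
$$(f_j,p)^2\le\big(f_j,(S+s_j^2)f_j\big)\,\frac{\pi c}{2s_j}=\pi cs_j,$$
which is a weighted form of Carlson's inequality [Car34]. Hence
$$|(M,\chi)|=\Big|\sum_j\nu_j(f_j,\chi)(f_j,e)\Big|\le\pi c\sum_j|\nu_j|s_j\le\pi c\sqrt{kQ}.$$
By (B.2), we have $\gamma_k\le2\delta+\frac\pi2k\delta^2$ for all $k$ and $\delta$.

**Unrestricted $k$.** Split $\chi=\chi_0+\chi_1$, where $\chi_1=\mathbf 1\{y>1/\delta\}$. Since $\|\chi_0\|\le1$, (3.3) gives $(M,\chi_0)^2\le\gamma_sQ=O(\delta^2)Q$. By (B.3), Cauchy–Schwarz and (B.1),
$$\frac{(M,\chi_1)^2}Q\le\delta^2\,\mathbb E\frac{2\chi_1(Y)e(Y')^2}{Y^2+S(Y')}\le\pi c^2\int_{1/\delta}^\infty\frac{\exp(-y^2/2)}y\,dy=\frac{\delta^2}2\big(\log\delta+O(1)\big).$$
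Therefore $\gamma_\infty\le(\frac12+o(1))\delta^2\log\delta$.

### B.3 Lower Bounds

Let $h$ be either $\exp(-y^2)$ or $\mathbf 1\{y\le K\}/(1+y^2)$ for a fixed $K$. All integrals below are over $(0,\infty)$. For $\log\delta/\delta\le\sigma\le1/\log\delta$, put
$$Z_\sigma(y)=-\frac{h(y/\sigma)\chi(y)}{n_\sigma},\qquad n_\sigma=c\int h(y/\sigma)(1-y^2)\exp(-y^2/2)\,dy.$$
Then $(Z_\sigma,e)=1$ and $VZ_\sigma=0$. Uniformly in $\sigma$, we have $n_\sigma\sim c\sigma\int h$, and so
$$(Z_\sigma,V-1)\to1,\qquad\sup|Z_\sigma|\to0,\qquad\|Z_\sigma\|\to0.$$

The functions $Z_\sigma$ may be used in (3.4), although they are nowhere positive. Indeed, replace $Z_\sigma$ by the constant $1$ on a short interval and renormalize. This gives a profile, and the ratio in (3.4) converges as the interval shrinks.

Bounding $\exp(-y^2/2)$ by $1$, we obtain, uniformly in $\sigma$ and $\sigma'$,
$$(Z_\sigma,Z_{\sigma'})\,C(Z_\sigma,Z_{\sigma'})\le\frac{1+o(1)}{c^2}\,\Lambda\Big(\frac\sigma{\sigma'}\Big),\qquad\Lambda(u)=\frac{u^2\int h(y)h(uy)\,dy\int y^2h(y)h(uy)\,dy}{(\int h)^4}.$$
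Note that $\Lambda(u)=\Lambda(1/u)$. Choose scales $\sigma_1,\dots,\sigma_k$ and take all $\theta_j=1$ in (3.4). This gives, uniformly in $k$,
$$\gamma_k\ge(1-o(1))\,\frac{c^2k^2}{\sum_{i,j}\Lambda(\sigma_i/\sigma_j)}.\tag{B.4}$$

**Fixed $k$.** Take $h=\mathbf 1\{y\le K\}/(1+y^2)$ and $\sigma_j=\delta^{-j/(k+1)}$. Since $\Lambda(u)=O(u^2)$ as $u\to0$, the off-diagonal terms in (B.4) tend to zero. As $K\to\infty$,
$$\Lambda(1)\to\frac{(\pi/4)^2}{(\pi/2)^4}=\frac1{\pi^2}.$$
Hence $\liminf\gamma_k/\delta^2\ge\pi k/2$, which matches the upper bound.

**All $k$.** Take $h=\exp(-y^2)$. Gaussian integration gives $\Lambda(\exp u)=1/(2\pi\cosh^2u)$. Let
$$\Delta=\frac{\log\delta-2\log\log\delta}k,\qquad\sigma_j=\frac{\exp(-j\Delta)}{\log\delta}.$$
Comparing the sum with an integral, we have $\sum_j\Lambda(\sigma_i/\sigma_j)\le(1+2/\Delta)/(2\pi)$ for each $i$. Then (B.4) yields, uniformly in $k$,
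$$\gamma_k\ge(1-o(1))\,\delta^2\,\frac{k\log\delta}{2k+\log\delta}.$$
Together with Section B.2, this shows that $\gamma_k$ is of order $\delta^2\min(k,\log\delta)$. Letting $k\to\infty$ gives $\gamma_\infty\ge(\frac12-o(1))\delta^2\log\delta$, which completes the proof. ∎
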